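# Recurrent Cascades in the Continuous Threshold Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether cascades in the continuous threshold model (CTM) of Zhong and Leonard must come to an end. In this model agents reinforce their neighbors, and a feedback raises social sensitivity as the average activity grows. On an undirected network both mechanisms appear to favor a permanent decision. We show that the answer depends on an explicit loop gain $g$. If $g<1$ and the feedback is slow, every network started from rest converges. If $g>1$, there are networks in which a fixed fraction of the agents adopt and abandon an innovation forever. Among networks of $N$ agents in which cascades end despite small disturbances, the largest number of cascades is then $2^{\Theta(N)}$, and the corresponding problem of predicting permanent adoption is PSPACE-complete. The lower bounds use unweighted, undirected graphs of bounded degree and three threshold values. For the parameter values of Zhong and Leonard, two clusters suffice for cascades to recur forever.

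## I. Introduction

A cascade is the rapid adoption of a behavior by a large part of a group. In the progressive linear threshold model [1], [2], an agent that adopts never reverts, so the process ends after at most $N$ steps.

Zhong and Leonard [3] introduced the CTM, building on the decision dynamics of Gray et al. [4]. They showed that disparity in thresholds can cause a cascade on a chain of three clusters when the social sensitivity $u$ passes a bifurcation point. Their model drives $u$ by feedback from the average activity, while their analysis treats $u$ as a parameter. Franci et al. [5] and Bizyaeva et al. [6] studied how a related attention feedback triggers cascades. Belaustegui et al. [7] gave another continuous relaxation of the linear threshold model, and Avram [8] studied convergence and multistability of threshold networks with fixed coupling. Oscillating opinions have been obtained from signed interactions [9] and from an added slow negative feedback [10].

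We study the closed loop of [3] with neither addition, and ask whether the feedback that starts a cascade can also undo it. It can, because a larger $u$ also strengthens a tightly knit group of opponents. They may reverse the decision, which lowers $u$ and prepares the next cascade. We show that this cycle can drive an arbitrary space-bounded computation.

The closest complexity results concern other models. Šíma and Orponen [11] simulated space-bounded machines with continuous-time symmetric Hopfield networks, using signed and exponentially large weights. Goles et al. [12] proved PSPACE-completeness for undirected majority networks with a prescribed update schedule, and Chistikov et al. [13] did so for directed majority networks. We borrow from [11] the use of a clock and of a hierarchy of weights. Clocking bistable elements in several phases goes back at least to the parametron [14]; see [15] for bistable elements under a single cyclic drive. In our networks all edges are undirected and have weight $+1$, there is no external schedule, and the tolerance to disturbances is independent of $N$.

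The paper makes two contributions. The first is the critical gain at which convergence on all networks is lost under slow feedback. The second is a pair of matching upper and lower bounds above that gain, for the number of cascades and for the complexity of prediction.

Section II defines the model and the gain. Section III develops the networks we use. Section IV proves the main theorem, and Section V gives a two-cluster example.

## II. Continuous Threshold Model with Feedback

A *network* is a connected, undirected, simple graph on $N\ge2$ agents, with adjacency matrix $(a_{ij})$, degrees $d_i$, and thresholds $\mu_i\in\{1/2-\epsilon,\,1/2,\,1/2+\epsilon\}$. Here $0<\epsilon\le1/2$. Put $H=2\epsilon$ and call $h_i=1-2\mu_i\in\{H,0,-H\}$ the *bias* of agent $i$. An agent is *neutral* if $h_i=0$.

As in the analysis of [3], we take $S=\tanh$ and unit social effort. Let $\bar x=\sum_ix_i/N$, and let $s$ be its filtered value. The dynamics are

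$$\dot x_i=d_i\Big(-x_i+\frac{u}{d_i}\sum_ja_{ij}S(x_j)+h_i+e_i\Big),\tag{1}$$

$$\dot s=\kappa_s(\bar x-s+e_0),\qquad u=\Phi(s):=u_0S(\kappa|s|).\tag{2}$$

Agent $i$ is *active* if $x_i>0$. The parameters $\epsilon,u_0,\kappa,\kappa_s>0$ are fixed throughout.

The measurable functions $e_0,\dots,e_N$ are disturbances. For $\delta\le1$, a *$\delta$-trajectory* is a solution that starts from rest, $x(0)=0$ and $s(0)=0$, with all $|e_i|\le\delta$. The *nominal* trajectory has $e=0$ and is the solution of the model in [3]. Every $\delta$-trajectory satisfies

$$|x_i|\le B,\qquad |s|\le B+1,\qquad |\dot x_i|\le2Bd_i,\qquad |\dot u|\le V,\tag{3}$$

where $B=u_0+2$ and $V=2u_0\kappa\kappa_s(B+1)$.

In [3] a cascade is a jump in a bifurcation diagram. To count cascades we need a definition in terms of trajectories. Given $p,c>0$, a *cascade* is a time interval $[t,t']$ of length at most one such that at least $pN$ agents have $x_i(t)\le-c$ and $x_i(t')\ge c$. The *number of cascades* is the largest number of disjoint such intervals. By (3), each lasts at least $c/(BN)$.

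We first show that cascades are few if $u$ only increases, or if the feedback measures agreement between neighbors. Let $\bar d$ be the mean degree, and put $\mathcal A=\sum_{i,j}a_{ij}S(x_i)S(x_j)/(N\bar d)\in[-1,1]$.

**Proposition 1.** *Start from rest with $e=0$. Replace (2) either by a nondecreasing Lipschitz function $u(t)\in[0,u_0]$, or by the feedback $\dot s=\kappa_s(\mathcal A-s)$, $u=\Phi(\max\{s,0\})$. Then there are at most $(1+u_0)\bar d/(4pS(c)^2)$ cascades.*

*Proof.* We use Hopfield's energy [16],

$$E=\sum_id_i\int_0^{x_i}(y-h_i)S'(y)\,dy-\tfrac12N\bar d\,u\mathcal A.$$

It satisfies $E(0)=0$, $E\ge-(1+u_0/2)N\bar d$, and

$$\dot E=-\sum_iS'(x_i)\dot x_i^2-\tfrac12N\bar d\,\mathcal A\dot u.$$

In the first case $\int_0^t\mathcal A\dot u\ge-u_0$. In the second, $\mathcal A\dot u\ge s\dot u$ and $\int_0^ts\dot u\ge0$. Hence

$$\int_0^\infty\sum_iS'(x_i)\dot x_i^2\,dt\le(1+u_0)N\bar d.$$

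Since $S'\le1$, the Cauchy–Schwarz inequality shows that each cascade contributes at least $4pNS(c)^2$ to this integral. ∎

We now return to the feedback (2). Let $X(u)$ be the positive solution of $X=uS(X)+H$. It is smooth and strictly increasing, and it is the equilibrium activity of a group in which every agent has bias $H$. Define the *loop gain*

$$g=\inf\Big\{\frac{X(\Phi(s))}{s}\ :\ s>0,\ \Phi(s)\le1\Big\}.\tag{4}$$

Thus $g>1$ means that such a group, starting from rest, lifts its own sensitivity past $u=1$.

## III. Networks with Ranked Clusters

A cluster of high degree can influence a cluster of lower degree while being barely affected in return. We use this to realize one-way influence on an undirected graph.

A *scheme* is a finite set of nodes $a$, with biases $h_a\in\{H,0,-H\}$, ranks $r(a)\in\{0,\dots,R\}$, and weights $W_{ab}\ge0$ satisfying $\sum_bW_{ab}=1$. Node $a$ *listens* to $b$ if $W_{ab}>0$. We require that:

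- no node listens to a node of lower rank;
- $W_{ab}=W_{ba}$ when $r(a)=r(b)$;
- each node of rank zero, called a *follower*, is neutral and listens to a single node of positive rank.

**Lemma 1.** *Fix positive integers $R,\Gamma,d_f$. There is a constant $C$ with the following property. Take a scheme in which each node listens to, or is listened to by, at most $\Gamma$ nodes. For every integer $K\ge2$ there is a network with one cluster of $M$ agents for each node, where $M$ is independent of the scheme, such that:*

1. *each follower agent has $d_f$ neighbors, all in the cluster to which its node listens;*
2. *the agents of any other cluster $a$ have a common degree $d_a\in[K,CK^R]$, and each has a fraction $P_{ab}$ of its neighbors in cluster $b$, where $\sum_b|P_{ab}-W_{ab}|\le C/K$.*

*Proof.* For $1\le r(a)\le r(b)$ put $n_{ab}=n_{ba}=\lceil K^{r(a)}W_{ab}\rceil$. For a follower $a$ put $n_{ab}=n_{ba}=d_fW_{ab}$. List the nodes of positive rank in any order, and add $2$ to $n_{ab}=n_{ba}$ for each consecutive pair.

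Take an even $M>K^R+d_f+2$ and index each cluster by $\mathbb Z_M$. For each pair of distinct clusters $a,b$, join agent $i$ of one to agents $i,\dots,i+n_{ab}-1$ of the other. Place an $n_{aa}$-regular graph inside cluster $a$. The bipartite graphs with $n_{ab}\ge2$ are connected, so the network is connected.

For $r(a)\ge1$ we have $d_a=\sum_bn_{ab}\ge K^{r(a)}$ and

$$\sum_b|n_{ab}-K^{r(a)}W_{ab}|\le\Gamma(1+d_f+K^{r(a)-1})+4.$$

The right side is $O(K^{r(a)-1})$, which gives the claim for $P_{ab}=n_{ab}/d_a$. ∎

Each agent receives the bias of its node. Let $S_{ib}$ be the mean of $S(x_j)$ over the neighbors $j$ of $i$ in cluster $b$. Agent $i$ of cluster $a$ then obeys

$$\dot x_i=d_a\Big(-x_i+h_a+u\sum_bW_{ab}S_{ib}+\tilde e_i\Big),\qquad |\tilde e_i|\le\delta+u_0C/K.\tag{5}$$

Disturbances may separate the states within a cluster. A bound on a cluster will always mean a bound on all of its agents.

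**Lemma 2.** *Suppose the agents of cluster $a$ satisfy*

$$\dot x_i\ge d_a\big(-x_i+\omega(t)S_{ia}+w(t)\big),\qquad 0\le\omega\le u_0.$$

*Let $z_1\le z_2(t)$, and suppose $-y+\omega S(y)+w\ge\theta>0$ for $y\in[z_1,z_2(t)]$, where $|\dot z_2|\le d_a\theta/2$. If the cluster is initially at least $z_1$, then it is at least $z_2(t)$ for all $t\ge2(z_2(0)-z_1)/(d_a\theta)$. The corresponding upper bound also holds.*

*Proof.* The least state $y$ in the cluster is Lipschitz and satisfies $\dot y\ge d_a(-y+\omega S(y)+w)$ almost everywhere. It cannot fall below $z_1$. While $y\le z_2$, the difference $y-z_2$ increases at rate at least $d_a\theta/2$. ∎

We next build nodes that detect when $u$ lies in a given interval. Each has a *value*, which is its intended state as a function of $u$.

**Sources.** A node $U^\pm$ has bias $\pm H$ and listens only to itself. Its value is $\pm X(u)$. To place weight *on zero* means to split it equally between a $U^+$ and a $U^-$. A node $Z^\pm$ has bias $\pm H$ and all its weight on zero. Its value is $\pm H$.

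**Chains.** Given $\tau\in[0,u_0]$, choose $\lambda$ so that $\lambda S(X(\tau))=(1-\lambda)S(H)$. A neutral node with weight $\lambda$ on $U^+$ and weight $1-\lambda$ on $Z^-$ has value

$$z_0^\tau(u)=\lambda u\,[S(X(u))-S(X(\tau))].$$

For $u>0$ this has the sign of $u-\tau$. Append $L$ neutral nodes, each listening only to its predecessor. Their values satisfy $z_{j+1}^\tau=uS(z_j^\tau)$. Using $U^-$ and $Z^+$ instead negates all these values. The nodes $U^\pm$, the nodes $Z^\pm$, and the successive chain nodes have ranks $L+4,L+3,\dots,2$.

**Pulses.** Let $I=(\tau,\tau')$ and $|\beta|\le1$. A node of rank one receives a *pulse* of weight $\beta$ on $I$ by placing weight $|\beta|/2$ on the last node of each of two chains. Their signs are chosen so that the intended contribution to the bracket in (5) is $\beta(z_{L+1}^\tau-z_{L+1}^{\tau'})/2$.

Let $\xi(u)$ be the largest solution of $\xi=uS(\xi)$. It is continuous, and it is positive exactly when $u>1$.

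**Lemma 3.** *Fix $\zeta,\gamma>0$ and finitely many intervals $I$ of length at least $2\zeta$. Choose $L$ sufficiently large, and then $K$ sufficiently large and $\delta$ sufficiently small. On every $\delta$-trajectory, for $t\ge\gamma$:*

1. *each source is within $\gamma$ of its value;*
2. *each pulse contributes $\beta\xi(u)\chi$ to within $\gamma$, where $\chi\in[0,1]$, and $\chi=\mathbf 1_I(u)$ when $u$ is at distance at least $\zeta$ from the endpoints of $I$.*

*Proof.* The iterates of $z\mapsto uS(z)$ from any $z>0$ converge monotonically to $\xi(u)$. By Dini's theorem, $z_{L+1}^\tau\to\xi(u)\operatorname{sgn}(u-\tau)$ uniformly on $\{u\in[0,u_0]:|u-\tau|\ge\zeta\}$. Comparison with the iterates from $z=u_0$ also gives $|z_{L+1}^\tau|\le\xi(u)+o(1)$ uniformly on $[0,u_0]$. Fix $L$ so that the intended contributions have the stated form to within $\gamma/2$.

It remains to show that clusters track their values. Given a small $\gamma'>0$, the function $H+uS(y)-y$ is positive on $[0,X(u)-\gamma']$ and negative on $[X(u)+\gamma',B]$. On both sets it is bounded away from zero, uniformly in $u$. Since $|\dot u|\le V$, Lemma 2 and (5) place $U^+$ within $\gamma'$ of $X(u)$ after time $O(1/K)$, provided $1/K$ and $\delta$ are small. The same argument applies to $U^-$.

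Every other source or chain node listens only to higher ranks, and its value is Lipschitz in $u$. Apply Lemma 2 with $\omega=0$, in decreasing order of rank. There are finitely many ranks, so the total error and transient time can be made arbitrarily small. ∎

The feedback will sweep $u$ up and down, so pulses occur first in one order and then in reverse. We need a sequence of instructions that advances a computation despite this reversal.

Fix an integer $D$. A *program* consists of a map $\varphi:\{0,1\}^n\to\{0,1\}^n$, an initial configuration $\sigma$, and a set of at least $n/3$ variables called *flags*. Each coordinate of $\varphi$ reads between one and $D$ variables, and each variable is read by at most $D$ coordinates. The flags must agree with one another in every $\varphi^j(\sigma)$. The *halting time* $T\le\infty$ is the first $j\ge1$ at which they equal one.

We represent a program by an undirected graph of *cells*, each of which is on or off.

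- Layers 1, 3 and 4 each have a cell for every literal, that is, every variable and its negation. A layer *holds* a configuration if exactly its true literals are on. Each cell of layer 4 is adjacent to the matching cells of layers 1 and 3.
- Layer 2 has a cell for each coordinate $i$ and each assignment of the inputs of $\varphi_i$. It is adjacent to the literals of that assignment in layer 1, and to the literal in layer 3 that gives the resulting value of $\varphi_i$.
- Each flag has one further cell, a *relay*, adjacent only to the flag's positive literal in layer 3.

Degrees are at most $\Delta=D2^D+2$. To *clear* a cell is to turn it off. To *evaluate* it is to turn it on if at least $k$ adjacent cells are on, and otherwise to leave it unchanged. In layer 2, $k$ is the number of inputs. For a cell adjacent to a relay, $k=2$. For all other cells in the layers, $k=1$.

| Stage | Instruction |
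|---|---|
| 0 | Load $\sigma$ into layer 1, clear layers 2–4, turn the relays on |
| 1 | Turn the relays on |
| 2 | Evaluate layer 1 |
| 3 | Clear layer 3 |
| 4 | Evaluate layer 4 |
| 5 | Clear layers 2 and 4 |
| 6 | Evaluate layer 2 |
| 7 | Clear layer 1 |
| 8 | Evaluate layer 3 |
| 9 | Clear each relay whose adjacent cell is off |

Each cell acts in three stages. Except in stage 0, adjacent cells never act in the same stage.

**Lemma 4.** *Execute the stages in the order $0,1,\dots,9,8,\dots,1,2,\dots$. At the $j$th arrival at stage 9, for $j\le T$, layer 3 holds $\varphi^j(\sigma)$.*

*Proof.* Suppose that at stage 1, layer 1 holds $\sigma'$, layer 2 is off, and layer 4 is off or holds $\sigma'$. This is true initially with $\sigma'=\sigma$.

On the way up, stage 2 changes nothing, and after stage 5 layers 2–4 are off. Stage 6 turns on exactly the assignments satisfied by $\sigma'$. Stage 7 clears layer 1. Since the relays are on and layer 4 is off, stage 8 writes $\varphi(\sigma')$ into layer 3.

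On the way down, stages 8 and 7 change nothing, and stage 5 erases any effect of stage 6. Layers 1, 2 and 4 are now off. Stage 4 copies layer 3 into layer 4, stage 3 clears layer 3, and stage 2 copies layer 4 into layer 1. The hypothesis is restored with $\varphi(\sigma')$ in place of $\sigma'$. ∎

## IV. Conditions for Recurrent Cascades

We begin below the critical gain. If $g<1$, then (4) and continuity give $s_1>0$ with $X(\Phi(s_1))<s_1$ and $\rho:=1-\Phi(s_1)>0$.

**Proposition 2.** *If $g<1$ and*

$$\kappa_s\le\frac{\rho^2}{4u_0\kappa+2\rho},\tag{6}$$

*then the nominal trajectory of every network converges to an equilibrium.*

*Proof.* The box $|x_i|\le X(\Phi(s_1))$, $|s|\le s_1$ is forward invariant, so $u\le1-\rho$. Put

$$\Lambda=2u_0\kappa/\rho,\qquad v_x=\|\dot x\|_\infty,\qquad v_s=\Lambda|\dot s|.$$

Then $|\dot u|\le\rho v_s/2$. Differentiate (1) and (2), and use $d_i\ge1$ and (6). At almost every time with $v_x\ge v_s$, we obtain

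$$\dot v_x\le-\frac\rho2v_x,\qquad |\dot v_s|\le\kappa_s(\Lambda+1)v_x\le\frac\rho2v_x.$$

Hence $v_x\le v_s$, once true, remains true. If it never becomes true, both velocities decay exponentially and the trajectory converges.

Otherwise, any later zero of $\dot s$ is an equilibrium. Thus $s$ is eventually monotone, and $u$ tends to some $u_\infty\le1-\rho$. At $u=u_\infty$, the equilibrium equation for (1) is a contraction in the maximum norm. Let $x^\infty$ be its solution and $y=\|x-x^\infty\|_\infty$. For a maximizing index $i$ we have $\dot y\le d_i(-\rho y+|u-u_\infty|)$ almost everywhere. Therefore $y\to0$. ∎

Above the critical gain, the closed loop can run any program.

**Proposition 3.** *Let $g>1$ and $0<p<1-1/g$, and fix $D$. There are constants $c,\delta,C_0>0$ such that every program with $n$ variables can be converted, in polynomial time, into a network with at most $C_0n$ agents and degrees at most $C_0$. This network has a nonempty set of follower agents, and on every $\delta$-trajectory:*

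1. *if $T=\infty$, there are infinitely many cascades, and every follower is inactive at arbitrarily late times;*
2. *if $T<\infty$, there are at least $T-1$ but finitely many cascades, and every follower is active from some time on.*

*Proof.* We choose constants in the order

$$q,\ \alpha,\ \eta,\ \ell,\ d_f,\ \zeta,\ \gamma,\ L,\ Q,\ K,\ \delta.$$

None depends on the program.

*Step 1: the scheme.* Take a rational $q\in(p,1-1/g)$ and put

$$G(s)=(1-q)X(\Phi(s))-s.$$

By (4), $G(s)>0$ whenever $s\le0$ or $\Phi(s)\le1$. So the least zero $s^*$ of $G$ is positive, and $u^*=\Phi(s^*)>1$. Write $\xi^*=\xi(u^*)$.

For $\alpha\in(1/u^*,1)$ let $f(y)=\alpha u^*S(y)-y$. On $y\ge0$ it has a maximum $F=f(y_0)>0$ and a zero $y_1>y_0$. Since $F\to0$ as $\alpha\downarrow1/u^*$, we can arrange that $\alpha+6F/\xi^*<1$. Put

$$c=S(y_0)/4,\qquad \nu=\eta u^*S(y_1),\qquad w_0=(\Delta+3)\eta u^*.$$

Choose $\eta>0$ so small that

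- $\alpha+6F/\xi^*+\Delta\eta+2\eta/S(H)\le1$ and $w_0\le F/4$;
- $|f(y)|\ge2w_0$ whenever $y\ge y_0$ and $|S(y)-S(y_1)|\ge S(y_1)/(4\Delta)$.

For a small $\ell>0$, let $\tau_j=u^*-(20-j)\ell$. Assign the interval $I_0=(0,\tau_0)$ to stage 0, and $I_j=(\tau_{2j-1},\tau_{2j})$ to stage $j$ for $1\le j\le9$. The *window* is $J=[u^*-21\ell,u^*]$. We require $J\subset(1,u_0)$, and $G(s)\le qc/4$ for all $s>0$ with $\Phi(s)\in J$.

Each cell is a neutral node of rank one. It has weight $\alpha$ on itself and weight $\eta$ on each of its $m$ adjacent cells. A relay also has weight $2\eta/S(H)$ on $Z^+$. On the interval of each of its three stages, a cell receives a pulse with the following amplitude $\beta\xi^*$.

| Instruction | Amplitude |
|---|---|
| Turn on | $2F$ |
| Clear | $-2F$ |
| Evaluate | $F-(2k-1-m)\nu$ |
| Stage 9 | $-F-2\eta u^*$ |

All amplitudes have magnitude at most $2F$, so these weights sum to at most one. The remaining weight is placed on zero. Each cell has private sources and chains.

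For each relay, add $qQ$ follower nodes that listen to it, and $(1-q)Q$ further copies of $U^+$, called *promoters*. Choose $Q$ so that these numbers are integers and all other nodes together form a fraction at most $\gamma$ of the scheme. This is possible because there are at least $n/3$ relays and $O(Ln)$ other nodes. We take $\gamma<p$ and $(1-\gamma)q\ge p$.

Apply Lemma 1, with $K$ and $\delta$ chosen so that Lemma 3 holds and $\delta+u_0C/K\le\gamma\le c$. The size and degree bounds follow. The numbers $n_{ab}$ come from a fixed finite table, so the construction takes polynomial time.

*Step 2: cells follow their instructions.* Call a cell *on* if it is at least $y_0$, and *off* if it is at most $-y_0$. Call it *settled* if, in addition, every $S(x_i)$ is within $S(y_1)/(4\Delta)$ of $S(y_1)$ or of $-S(y_1)$, respectively.

For $u\in J$ and $t\ge\gamma$, write (5) for a cell as

$$\dot x_i=d_a(-x_i+\alpha u^*S_{ia}+w_i).$$

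For small $\ell$ and $\gamma$, Lemma 3 gives

$$w_i=\beta\xi^*\chi+\eta u^*\sum_{b\text{ adjacent}}S_{ib}+2\eta u^*\mathbf 1_{\rm relay}+\text{error},\qquad|\text{error}|\le\nu/4.$$

Here $\beta$ belongs to the pulse, if any, whose interval is within $\zeta$ of $u$. We will have $\zeta\le\ell/16$, so there is at most one. The other terms total at most $w_0$ in magnitude. Lemma 2 gives the following facts, where "quickly" means within time $\gamma$ and holds for large $K$.

- An on cell stays on while all $w_i\ge-F+\nu/2$. An off cell stays off while all $w_i\le F-\nu/2$.
- A cell quickly turns on if all $w_i\ge F+\nu/2$, since $f\ge-F$ on $(-\infty,y_0]$. It quickly turns off if all $w_i\le-F-\nu/2$.
- An on or off cell that receives no pulse quickly settles, and stays settled until its next pulse.

Thus a pulse of amplitude $\pm2F$ has its stated effect when $\chi=1$, whatever the adjacent cells do. A positive pulse never turns an on cell off, and a negative pulse never turns an off cell on.

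Suppose a cell is evaluated while its adjacent cells are settled, with $m_1$ of them on. When $\chi=1$, each $w_i$ is within $\nu/2$ of

$$F+(2m_1-2k+1)\nu.$$

So the cell quickly turns on if $m_1\ge k$. If $m_1<k$, it keeps its state for every $\chi\in[0,1]$. Similarly, in stage 9 with $\chi=1$, a relay has $w_i$ within $\nu/2$ of $-F+\nu$ if its adjacent cell is on, and of $-F-\nu$ if that cell is off. In the first case it stays on for every $\chi$. In the second it quickly turns off.

Call the points of $I_j$ at distance at least $\zeta$ from its endpoints its *core*. We conclude that stage $j$ is executed once $u$ remains in the core, within $J$, for time $\gamma$. The result persists until another stage begins. Crossing a core, or a pulse-free gap between stages, takes time at least $(\ell-2\zeta)/V$, which exceeds $\gamma$ for small $\gamma$. Hence all cells settle between stages, and a monotone passage of $u$ executes the stages in order.

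*Step 3: followers set the direction of $u$.* Put

$$t_1=\frac{2B}{cd_f},\qquad t_2=\frac{c}{2Bd_f},$$

and choose $d_f$ so that $t_1+t_2\le\min\{1,\ell/(4V)\}$.

Suppose $u\ge1$ and a relay is on. Its followers satisfy $\dot x_i\ge d_f(3c-x_i)$. They therefore become *high*, meaning at least $2c$, within time $t_1$, and stay high while the relay stays on. If the relay is off, they likewise become *low*, meaning at most $-2c$. By (3), a high follower remains at least $c$ for time $t_2$ whatever its relay does. The corresponding statement holds for a low follower.

Let $\bar x_f$ be the mean state of the followers. The promoters are within $\gamma$ of $X(u)$, so for $t\ge\gamma$,

$$\big|\dot s/\kappa_s-G(s)-q\bar x_f\big|\le3B\gamma.\tag{7}$$

Take $3B\gamma\le qc/4$ and set $V_0=\kappa_sqc\,\Phi'(s^*)/2\le V$. Since $\Phi$ is concave for $s>0$, it follows that for $s>0$ and $u\in J$,

$$\begin{aligned}\dot u&\ge V_0&&\text{if all followers are at least }c,\\ \dot u&\le-V_0&&\text{if all followers are at most }-c.\end{aligned}\tag{8}$$

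We set $\zeta=V_0t_2/4\le\ell/16$ and require $\gamma\le t_2/2$.

*Step 4: the start from rest.* For $t\le\gamma$ we have $u\le V\gamma$, so every neutral agent has magnitude at most $(V+1)\gamma$.

Afterwards, while $u\le\tau_0$, the pulses to a relay contribute at least $-3\gamma$. Its weight on $Z^+$ contributes $2\eta u+O(\gamma)$, and its adjacent cell contributes at least $-\eta u$. The least state $y$ of the relay therefore satisfies

$$\dot y\ge d_a\big(-y+u(\alpha S(y)+\eta)-C_1\gamma\big),$$

with $C_1\ge V+1$ independent of $\gamma$. If $2C_1\gamma\le\eta$, then $y$ cannot fall below $-2C_1\gamma$. Hence $\bar x_f\ge-O(\gamma)$.

Let $s_0>0$ satisfy $\Phi(s_0)=\tau_0$. The function $G$ has a positive lower bound on $s\le s_0$ that is independent of $\gamma$. For small $\gamma$, (7) shows that $s$ increases to $s_0$. On the way, $u$ crosses $[u^*-21\ell,\tau_0-\zeta]$, which takes longer than $\gamma+t_1$. Stage 0 is executed and the followers become high.

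*Step 5: the sweeps.* While the relays are on and the followers are high, (8) carries $u$ upward through the stages. Suppose it reaches $\tau_{17}-\zeta$, the edge of stage 9, at time $t_0$.

During $[t_0,t_0+t_2]$ all followers remain at least $c$, so $u$ continues to rise at rate at least $V_0$. During $[t_0,t_0+t_1+t_2]$ it moves by at most $\ell/4$, so it meets no other stage. By the choice of $\zeta$, it lies in the core of $I_9$ throughout $[t_0+t_2/2,t_0+t_2]$. Thus every relay executes stage 9 before $u$ can reverse.

If the flags are zero, all relays turn off, and all followers are low by time $t_0+t_1+t_2$. Then (8) carries $u$ downward through stages $8,\dots,2$. At the time $t_0'$ when $u$ reaches $\tau_2+\zeta$, the same argument applies to stage 1 with the signs reversed. All relays turn on, and all followers pass from low to high during $[t_0',t_0'+t_1+t_2]$. This interval is a cascade. Stage 0 is not revisited, and the next upward sweep begins. By Lemma 4 this happens $T-1$ times, or forever if $T=\infty$.

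If the flags are one, the relays stay on. By (8), $u$ passes $\tau_{18}+\zeta$ and cannot return while they remain on. No pulse acts above this level. The relays remain on for $u\in J$ by Step 2. For $u\ge u^*$ they remain on by Lemma 2, because their bracket at $y_0$ is at least $F-O(\gamma)>0$. The followers and promoters are therefore active forever. Fewer than $pN$ other agents remain, so no further cascade begins. ∎

We turn to upper bounds. Call a network *$\delta$-terminating* if each of its $\delta$-trajectories has finitely many cascades.

The *adoption problem* takes as input a network and an agent. It is promised that the agent is active from some time on either on every $\delta$-trajectory or on none, and the task is to decide which. The link between robustness and bounded space that we use here goes back to Asarin and Bouajjani [17].

**Proposition 4.** *Fix $p,c>0$ and $0<\delta\le1$. The nominal trajectory of a $\delta$-terminating network has at most $2^{O(N)}$ cascades. The adoption problem is in PSPACE.*

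*Proof.* Write $z=(x,s)$. The brackets in (1) and (2) are Lipschitz in the maximum norm, with a constant independent of the network. Cover the region allowed by (3) with $2^{O(N)}$ cubes of side $\theta$, where $\theta$ is a small constant.

Only $O(N)$ disjoint cascades can begin in an interval of length two. If there are more than a suitable $2^{O(N)}$ cascades, two of them therefore begin at times $t$ and $t'\ge t+2$ with $z(t)$ and $z(t')$ in the same cube. On $[t'-1,t']$, replace $z(\tau)$ by

$$z(\tau)+(\tau-t'+1)\big(z(t)-z(t')\big).$$

This path solves (1)–(2) with disturbances $O(\theta)\le\delta$, and it returns to $z(t)$ at time $t'$. Repeating the segment from $t$ to $t'$ gives a $\delta$-trajectory with infinitely many cascades, a contradiction.

For the second claim, use Euler's method with step $\theta/N$, taking $\theta$ rational. Evaluate the brackets to accuracy $\theta$, and round to a grid of mesh $\theta^2/N$. By (3) and induction, each step changes $z$ by $O(\theta)$, and the resulting polygon solves (1)–(2) with disturbances $O(\theta)\le\delta$. Its vertices form an orbit of a polynomial-time map on $O(N\log N)$ bits. In polynomial space we can reach the cycle of this orbit and test whether the given agent is active throughout it. By the promise, this gives the answer. ∎

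We can now state the main result.

**Theorem 1.** *Consider the CTM (1)–(2) with loop gain (4).*

*If $g<1$ and (6) holds, the nominal trajectory of every network converges.*

*If $g>1$, then for every $\kappa_s>0$ and every $p\in(0,1-1/g)$ there are $c,\delta>0$ such that:*

1. *some network has infinitely many cascades on every $\delta$-trajectory;*
2. *among $\delta$-terminating networks with at most $N$ agents, the largest number of cascades on the nominal trajectory is $2^{\Theta(N)}$;*
3. *the adoption problem is PSPACE-complete.*

*All three statements remain true for networks whose degrees are bounded by a suitable constant.*

*Proof.* Propositions 2 and 4 give the convergence statement and the upper bounds.

For the lower bounds, take a fixed deterministic Turing machine that works within its input tape. We may assume that on acceptance it moves to the leftmost square and stays there. Encode each square, with the head state if present, by a bounded number of bits. Each bit is then updated from a bounded number of nearby bits, and one bit records acceptance.

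Attach to this bit a complete binary tree of variables, initially zero, each copying its parent. Let the number of leaves be the least power of two that is at least the number of original bits. With the leaves as flags, this is a program of size linear in the tape length. It halts exactly when the machine accepts, and no earlier.

Apply Proposition 3, with a common $D$, to three machines. A machine that never accepts gives statement 1. A machine that counts in binary through all tape contents and then accepts gives statement 2. Finally, there is a fixed deterministic linear-space machine whose acceptance problem is PSPACE-complete [18]. Taking any follower as the given agent proves statement 3. ∎

**Remark 1.** Both the disparity and the form of the feedback matter. If all biases are nonnegative, the nominal closed loop is cooperative on the nonnegative orthant, and its vector field is nonnegative at rest. Its trajectory is then nondecreasing and converges [19, Ch. 3]. Nonpositive biases are symmetric. By Proposition 1, the bounded-degree networks of Theorem 1 have only $O(1)$ cascades under feedback from the agreement $\mathcal A$.

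**Remark 2.** Theorem 1 does not cover $g=1$, or fast filters with $g<1$. It concerns the class of all networks, so it does not decide convergence on the symmetric three-cluster chain of [3]. We have not tried to make its constants small.

## V. An Example

We take the values used in [3]: $u_0=3$, $\kappa=10$, $\kappa_s=0.05$ and $\epsilon=0.2$. Here $\Phi(s)\le1$ implies $s<0.035$, while $X\ge0.4$. Hence $g>11$, and Theorem 1 applies to cascades that involve 90% of the agents.

For these values, a much simpler network already has recurrent cascades. Cluster 1 has $M^3$ agents with threshold $0.3$, joined in a $5k$-regular graph. Cluster 2 has $M^2$ agents with threshold $0.7$, joined all-to-all. Each agent of cluster 1 has $2k$ neighbors in cluster 2, and each agent of cluster 2 has $2kM$ neighbors in cluster 1. We take $k$ large, and then $M$ large and even.

On the nominal trajectory each cluster stays synchronized. As $M\to\infty$, cluster 2 tracks $-X(u)$ by the argument for $U^-$ in Lemma 3. After a vanishing transient, the state $y$ of cluster 1 satisfies

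$$\dot y=7k\,[\psi(y,u)+o(1)],\qquad \dot s=0.05\,[y-s+o(1)],$$

where

$$\psi(y,u)=\tfrac57uS(y)-y+\tfrac27\big(1.8-X(u)\big).$$

We use four estimates.

1. $\psi(y,1.68)<0$ for $y\ge0$, since $X(1.68)>2.02$ and $1.2S(y)-y<0.057$.
2. $\psi(y,1.4)>0$ for $y\le0$, since $X(1.4)<1.8$.
3. For $|y|\le0.1$, $\psi$ is strictly decreasing in $u$, since $X'\ge S(0.4)>1/4$. It is strictly increasing in $y$ there when $u\ge1.42$.
4. $\psi(-0.1,1.42)>0$, since $X(1.42)<1.75$.

It follows that $\psi(\pm0.1,\cdot)$ have unique zeros $u_\pm$, with $1.42<u_-<u_+<1.68$.

Since $\psi(y,0)=0.4-y$, the state $y$ rises from rest to $0.1$ in time $O(1/k)$. While $y\ge0.07$ and $u\le1.68$ we have $s<0.064$, so $s$ increases at a rate bounded away from zero. By the first estimate, for large $k$ the state falls to $0.07$ before $u$ reaches $1.68$. When $y$ last crossed $0.1$ we had $\dot y\le0$, and so $u\ge u_+-o(1)$. The sensitivity has increased since then. By the third estimate, $\psi$ is negative and bounded away from zero on $[-0.1,0.07]$ for $u$ near or above $u_+$. Thus $y$ drops to $-0.1$ in time $O(1/k)$.

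Now $u$ decreases while $y\le-0.07$. By the second estimate, $y$ returns to $-0.07$ before $u$ reaches $1.4$. The same crossing argument gives $u\le u_-+o(1)$ at that time, so $y$ jumps to $0.1$ in time $O(1/k)$, and the cycle repeats.

The network therefore has infinitely many cascades with $c=0.07$ and $p=M/(M+1)$. An arbitrarily small, tightly knit minority keeps the rest of the group adopting and abandoning the innovation forever.

## References

[1] M. Granovetter, "Threshold models of collective behavior," *Amer. J. Sociol.*, vol. 83, 1978.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," *Proc. ACM SIGKDD*, 2003.

[3] Y. D. Zhong and N. E. Leonard, "A continuous threshold model of cascade dynamics," *Proc. IEEE CDC*, 2019; arXiv:1909.11852.

[4] R. Gray, A. Franci, V. Srivastava, and N. E. Leonard, "Multi-agent decision-making dynamics inspired by honeybees," arXiv:1711.11578.

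[5] A. Franci, A. Bizyaeva, S. Park, and N. E. Leonard, "Analysis and control of agreement and disagreement opinion cascades," *Swarm Intell.*, vol. 15, 2021.

[6] A. Bizyaeva, T. Sorochkin, A. Franci, and N. E. Leonard, "Control of agreement and disagreement cascades with distributed inputs," *Proc. IEEE CDC*, 2021.

[7] I. X. Belaustegui, H. Sinhmar, L.-W. Kong, A. M. Hein, and N. E. Leonard, "A continuous-time and state-space relaxation of the linear threshold model with nonlinear opinion dynamics," arXiv:2603.29214.

[8] F. Avram, "Threshold networks: Global convergence, arbitrary multistability, and cusp bifurcations," arXiv:2611.41786.

[9] A. Bizyaeva, A. Franci, and N. E. Leonard, "Sustained oscillations in multi-topic belief dynamics over signed networks," arXiv:2210.00353.

[10] C. Cathcart, I. X. Belaustegui, A. Franci, and N. E. Leonard, "Spiking nonlinear opinion dynamics (S-NOD) for agile decision-making," *IEEE Control Syst. Lett.*, 2024.

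[11] J. Šíma and P. Orponen, "Continuous-time symmetric Hopfield nets are computationally universal," *Neural Comput.*, vol. 15, 2003.

[12] E. Goles, P. Montealegre, V. Salo, and I. Törmä, "PSPACE-completeness of majority automata networks," *Theoret. Comput. Sci.*, vol. 609, 2016.

[13] D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini, "Convergence of opinion diffusion is PSPACE-complete," *Proc. AAAI*, 2020.

[14] E. Goto, "The parametron, a digital computing element which utilizes parametric oscillation," *Proc. IRE*, vol. 47, 1959.

[15] M. van Hecke, "Profusion of transition pathways for interacting hysterons," arXiv:2107.06556.

[16] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Natl. Acad. Sci. USA*, vol. 81, 1984.

[17] E. Asarin and A. Bouajjani, "Perturbed Turing machines and hybrid systems," *Proc. IEEE LICS*, 2001.

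[18] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979, Sec. 7.4 and problem AL3.

[19] H. L. Smith, *Monotone Dynamical Systems*. American Mathematical Society, 1995.
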